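# The Round Complexity of Spline Arrival Rate Estimation by Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods compute the maximum likelihood spline estimator of a Poisson arrival rate by exchanging messages between adjacent polynomial pieces. We determine how fast such methods can converge, in the worst case over mesh size and data, for tensor product splines of fixed degree with simple, uniformly spaced knots. After $r$ rounds, the best attainable log-likelihood gap per arrival has order $r^{-2}$ for the cone generated by B-splines and for the cone of all nonnegative univariate splines. In two or more variables it has order $r^{-1}$ for weighted-sum-of-squares splines of degree at least two and for Bernstein splines of degree at least three. The lower bounds permit unlimited local computation and unlimited messages between neighbors. When the constraint residual is counted in the error, they also apply to the augmented Lagrangian method of Papp and Alizadeh. The upper bounds are attained by thinning the arrivals and superposing local estimators.

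## 1. Introduction

The arrival rate of a non-homogeneous Poisson process can be estimated by maximizing the likelihood over a cone of nonnegative splines. In one variable the cone of all nonnegative splines is tractable [1]. In several variables, Papp and Alizadeh [10] require each piece to be a weighted sum of squares (WSOS), or to have nonnegative Bernstein coefficients. They show that both cones contain the cone generated by B-splines. They solve the resulting problem by the decomposition method of Ruszczyński [11], and they expect fast convergence because every coupling constraint involves only two pieces.

The linear convergence estimate behind this expectation contains a quadratic growth constant that depends on the instance. The improved linear rates of Tappenden, Richtárik and Büke [15] assume strong convexity. Exponential decay of the influence of distant data is known under uniform regularity conditions [14]. These results leave open what can be guaranteed for all meshes and all data.

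Lower bounds for decentralized convex optimization appear in [2, 12] and, for coupled affine constraints, in [16]. They use specially designed objectives, and their multi-round bounds restrict the operations that a processor may perform. They therefore give no lower bound for the Poisson likelihood over a prescribed spline cone. Closer to our setting is Linial's model [9], in which only the distance traveled by information is limited. Linear programs are studied in this model in [5, 7]. In particular, Floréen, Kaski, Musto and Suomela [5] obtain error $O(1/r)$ for max-min linear programs on grids.

This paper determines the number of rounds needed to guarantee a log-likelihood gap of $\varepsilon$ per arrival. For uniform simple knots, fixed degree $m\ge1$ and fixed dimension $d$, the answer is as follows.

| Cone | $d=1$ | $d\ge2$ |
|---|---|---|
| B-spline; Bernstein with $m\le2$; WSOS with $m=1$ | $\Theta(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-1/2})$ |
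| WSOS with $m\ge2$ | $\Theta(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-1})$ |
| Bernstein with $m\ge3$ | not determined | $\Theta(\varepsilon^{-1})$ |

Thus, in the multivariate case, passing from B-splines to the larger cones squares the number of rounds, although the coupling constraints are unchanged.

Several ideas are borrowed. Indistinguishable inputs and the averaging of local solutions are standard in distributed computing [5, 7]. Our quadratic weights follow the IMS localization formula [4]. The examples use Euler splines [13], the half-point quadrature rule [6], and the classical apolar invariant. The main new ingredients are a splitting lemma for nonnegative univariate splines, and multivariate splines that carry a conserved quantity which the arrivals do not reveal.

Section 2 formulates the model and the main theorem. Section 3 gives the decomposition method that attains the upper bounds. Section 4 proves the lower bounds and applies them to the method of [10].

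## 2. Maximum likelihood estimation with local communication

Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and $m$. We scale the domain to $\Delta=\prod_i[0,L_i]$, with *cells* $Q_k=k+[0,1]^d$, $k\in\mathbb Z^d$. Any of the variables may be periodic.

Let $B$ be the cardinal B-spline of degree $m$, supported on $[0,m+1]$, and put $B_j(x)=\prod_iB(x_i-j_i)$. A *spline* is a function $s=\sum_jc_jB_j$. We call $B_j$ *active* on $Q_k$ if $k-j\in\{0,\dots,m\}^d$. On each cell the active B-splines sum to one and form a basis of the polynomials of degree at most $m$ in each variable. Hence

$$|c_j|\le C\int_{Q_k}|s|\qquad\text{if $B_j$ is active on $Q_k$.}\tag{1}$$

**Definition 1.** A closed convex cone $\Sigma$ of such polynomials is *admissible* if its elements are nonnegative on $[0,1]^d$ and it contains the pieces of the B-splines on this cell. We write $\mathcal K$ for the cone of splines whose pieces, translated to $[0,1]^d$, belong to $\Sigma$.

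The cones of interest are the following.

- $\Sigma_B$ is generated by the B-spline pieces. In this case $\mathcal K$ is defined by $c_j\ge0$.
- $\Sigma_U$ is generated by the tensor product Bernstein polynomials of degree $m$.
- $\Sigma_W$ is generated by the polynomials $wq^2$ of degree at most $m$ in each variable, where $w$ is a product of distinct factors from $x_1,1-x_1,\dots,x_d,1-x_d$.

They are admissible, and $\Sigma_B\subseteq\Sigma_U\subseteq\Sigma_W$; see [10, Theorems 4 and 8]. They coincide when $m=1$. When $d=1$, the Markov–Lukács theorem says that $\Sigma_W$ contains every polynomial of degree at most $m$ that is nonnegative on $[0,1]$.

The *data* consist of a partition of $\Delta$ into regions $\Delta_i$ of positive volume, each contained in a cell $Q_{k_i}$, and arrival counts $n_i$ with total $N\ge1$. Let $\langle s\rangle_i$ be the average of $s$ over $\Delta_i$. Up to an additive constant, the log-likelihood is

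$$f(s)=\sum_in_i\ln\langle s\rangle_i-\int_\Delta s,\qquad\text{and we put}\quad\operatorname{gap}(s)=\frac{\max_{\mathcal K}f-f(s)}N.$$

Comparing $s$ with $s/\rho$, where $\rho=\frac1N\int_\Delta s$, gives

$$\operatorname{gap}(s)\ge\rho-1-\ln\rho.\tag{2}$$

In particular, every maximizer has integral $N$, as observed in [10, Lemma 1].

**Definition 2.** An *$r$-round method* assigns to each domain and data set a spline in $\mathcal K$ whose piece on $Q_k$ depends only on $\Delta$, on $k$, and on the data in the cells $Q_l$ with $\|l-k\|_1\le r$. Distances are cyclic in periodic variables. Let $G_r(\Sigma)$ be the infimum, over all $r$-round methods, of the worst-case gap over all domains and data.

**Theorem 3.** *For all $r\ge r_0(d,m)$ the following hold.*

*(a) Every admissible cone satisfies $cr^{-2}\le G_r(\Sigma)\le Cr^{-1}$.*

*(b) $G_r(\Sigma)\le Cr^{-2}$ if $\Sigma=\Sigma_B$, if $\Sigma=\Sigma_U$ and $m\le2$, or if $\Sigma=\Sigma_W$ and $d=1$.*

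*(c) Let $d\ge2$. Then $G_r(\Sigma)\ge cr^{-1}$ if $\Sigma=\Sigma_U$ and $m\ge3$, or if $\Sigma$ is any admissible cone containing $\Sigma_W$ and $m\ge2$.*

*The lower bounds hold for every choice of periodic variables. They also hold for the expected gap when every cell is given $N$, shared random bits, and a broadcast of $\beta$ bits computed from all the data. Here $\beta$ may depend on $r$, but not on the domain or the data.*

Both directions of the proof use the following truncation. For a box $V$ of cells, let $V^+$ be $V$ enlarged by $2m$ layers of cells.

**Lemma 4.** *For $s\in\mathcal K$ there is $s^V\in\mathcal K$ that equals $s$ on $V$, vanishes outside $V^+$, and is at most $C\int_Qs$ on each cell $Q$.*

*Proof.* Let $J_0$ consist of the indices active on cells of $V$, and $J_1$ of those within $\ell_\infty$-distance $m$ of $J_0$. Put

$$s^V=\sum_{j\in J_0}c_jB_j+\sum_{j\in J_1\setminus J_0}|c_j|B_j.$$

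If an index of $J_0$ is active on a cell, then all active indices lie in $J_1$, so $s^V-s$ is a nonnegative combination of B-splines there. On every other cell $s^V$ itself is such a combination. Thus $s^V\in\mathcal K$. The bound follows from (1). □

## 3. A decomposition method based on thinning

### 3.1. Superposition of local estimators.

In this section we unroll the periodic variables and repeat the data periodically. All choices are made consistently with the periods.

Let $R$ be a large integer, and let $w$ be a probability distribution on $\{k\in\mathbb Z^d:\|k\|_\infty\le R\}$. Put $w_{iz}=w(k_i-z)$. Let $\mathcal K_z$ consist of the splines in $\mathcal K$ that vanish on $Q_k$ whenever $\|k-z\|_\infty>2R$.

**Algorithm 1.** For each $z\in\mathbb Z^d$, let $\lambda_z$ be the maximizer of least $L^2$ norm of

$$\sum_iw_{iz}n_i\ln\langle s\rangle_i-\int s\qquad\text{over }s\in\mathcal K_z.$$

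Return $\hat\lambda=\sum_z\lambda_z$.

This is a $3dR$-round method. Each subproblem is a likelihood problem on $O(R^d)$ cells. For any comparison splines $u_z\in\mathcal K_z$,

$$f(\hat\lambda)\ge\sum_in_i\sum_{z:\,w_{iz}>0}w_{iz}\ln\frac{\langle u_z\rangle_i}{w_{iz}}-\int_\Delta\sum_zu_z.\tag{3}$$

Indeed, for $u_z=\lambda_z$ this is concavity of the logarithm. Up to a constant, the right side is the sum of the subproblem objectives over one period, so it is largest at $u_z=\lambda_z$.

Let $\lambda$ be a maximizer of $f$. To prove the upper bound in Theorem 3(a), take $w$ uniform and $u_z=(2R+1)^{-d}\lambda^{V_z}$, where $V_z$ is the cube of cells of radius $R$ about $z$. The logarithmic terms in (3) are those of $f(\lambda)$. Each cell lies in $V_z^+\setminus V_z$ for $O(R^{d-1})$ values of $z$. By Lemma 4, the integral in (3) is at most $N+CN/R$. Hence the gap is at most $C/R$.

### 3.2. Quadratic weights.

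For a fixed integer $h=h(d,m)$, let $M_k(s)$ be the integral of $s$ over the cells within $\ell_\infty$-distance $h$ of $Q_k$.

**Proposition 5.** *Suppose that every $s\in\mathcal K$ is a sum of splines $\varphi_j$, $j\in\mathbb Z^d$, such that on each cell $Q_k$*

$$\varphi_j=0\ \text{ if }\|j-k\|_\infty>h,\qquad\varphi_j^2\le C\,M_k(s)\,s.\tag{4}$$

*Suppose also that either all $\varphi_j$ belong to $\mathcal K$, or $\mathcal K$ contains all nonnegative splines. Then $G_r(\Sigma)\le Cr^{-2}$.*

*Proof.* Take $w(k)=\epsilon(R-\|k\|_\infty)_+^2$, where the normalizing constant $\epsilon$ has order $R^{-d-2}$. Split the maximizer $\lambda$ as in (4), and write $M_k=M_k(\lambda)$. The sum of the $M_k$ over $\Delta$ is at most $CN$. Let $\psi_k$ be the sum of the B-splines active on $Q_k$, so that $\psi_k=1$ on $Q_k$. For a large constant $\Gamma$, put

$$u_z=\sum_jw(j-z)\varphi_j+\Gamma\epsilon\sum_{\|k-z\|_\infty\le R+h}M_k\psi_k.$$

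Then $\int_\Delta\sum_zu_z\le N+CNR^{-2}$.

Fix a cell $Q_k$ and write $w_z=w(k-z)$. On this cell the first sum in $u_z$ is $w_z\lambda+e_z$, where $e_z=\sum_j(w(j-z)-w_z)\varphi_j$. We have $\sum_ze_z=0$, and $e_z=0$ unless $\|k-z\|_\infty\le R+h$. By (4) and the form of $w$,

$$e_z^2\le C\epsilon M_kw_z\lambda\ \text{ if }w_z>0,\qquad|e_z|\le C\epsilon M_k\ \text{ if }w_z=0.$$

For large $\Gamma$ it follows that $u_z\ge\max(w_z\lambda/2,\ w_z\lambda+e_z)$ on $Q_k$. In particular, $u_z\in\mathcal K_z$ under either hypothesis.

The inequality $\ln\max(\frac12,1+t)\ge t-t^2$ holds for all real $t$. For $\Delta_i\subseteq Q_k$ with $n_i>0$, it gives

$$\sum_{w_z>0}w_z\ln\frac{\langle u_z\rangle_i}{w_z\langle\lambda\rangle_i}\ge\sum_{w_z>0}\left(\frac{\langle e_z\rangle_i}{\langle\lambda\rangle_i}-\frac{\langle e_z^2\rangle_i}{w_z\langle\lambda\rangle_i^2}\right)\ge-\frac{CM_k}{R^2\langle\lambda\rangle_i}.$$

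The derivative of $f$ at $\lambda$ in the direction $\psi_k$, periodized if necessary, is nonpositive. Hence $\sum_{k_i=k}n_i/\langle\lambda\rangle_i\le\int\psi_k\le C$. Substitution in (3) gives $f(\hat\lambda)\ge f(\lambda)-CNR^{-2}$. □

For $\Sigma_B$, take $\varphi_j=c_jB_j$. Then $0\le\varphi_j\le s$, which implies (4).

For $\Sigma_U$ with $m=2$, the univariate Bernstein coefficients on $[k,k+1]$ are $(c_{k-2}+c_{k-1})/2$, $c_{k-1}$ and $(c_{k-1}+c_k)/2$. The middle coefficients, together with the two end values in the nonperiodic case, are coordinates on the spline space. The other coefficients are nonnegative combinations of these. The tensor products of the corresponding basis functions therefore generate $\mathcal K$. Their supports have bounded size, so the same splitting applies.

### 3.3. Nonnegative univariate splines.

The remaining case of Theorem 3(b) uses summands of both signs.

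**Lemma 6.** *Let $m\ge2$ and $H=3m+2$. For every nonnegative spline $s$ on $[0,H]$ there is a spline $\sigma$ with $\sigma=0$ on $[0,1]$, $\sigma=s$ on $[H-1,H]$, and $\sigma^2\le C(\max s)\,s$.*

Let $\mathcal P$ be the space of univariate polynomials of degree at most $m$. For nonzero $q\in\mathcal P$, let $v(q,z\pm)\in[0,m]$ count the sign changes of $(q,q',\dots,q^{(m)})$ immediately to the right or left of $z$. The number $v(q,z+)$ also counts the sign changes of the Taylor coefficients at $z$. By the Budan–Fourier theorem, $v$ is nonincreasing in $z$ and drops by at least $e$ at a zero of order $e$. Consequently, if $q^-$ has a zero of order at least $e$ at $z$ and $(t-z)^{m-k+1}$ divides $q^+-q^-$, then

$$v(q^+,z+)-v(q^-,z-)\le k-e.\tag{5}$$

*Proof of Lemma 6.* By scaling and a limit argument, assume that $s>0$ and $\max s=1$. The splines vanishing on $[0,1]$ are spanned by $(t-j)_+^m$, $1\le j<H$, and their last pieces fill $\mathcal P$. Let $\kappa$ be the least value of $\max|\sigma|/\sqrt s$ subject to the two boundary conditions. We must bound $\kappa$.

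*Duality.* By the Hahn–Banach theorem there are a functional $Y$ on $\mathcal P$ and a signed measure $\mu$ with the following properties: $Y$ takes the value one on the last piece of $s$; $\int\sqrt s\,d|\mu|\le1/\kappa$; and $\int\sigma\,d\mu=Y(\text{last piece of }\sigma)$ for every spline $\sigma$ vanishing on $[0,1]$. Define

$$Y_x(q)=Y(q)-\int_{(x,H]}q\,d\mu,\qquad y_x(t)=Y_x\big((\cdot-t)^m\big).$$

The polynomial $y_x$ determines $Y_x$, and $y_j(j)=0$ at every interior knot $j$. Let $p_x$ be the piece of $s$ at a noninteger point $x$. Testing with the spline $(s-p_x)\mathbf 1_{(x,H]}$ gives

$$Y_x(p_x)=1-\int_{(x,H]}s\,d\mu\ge1-1/\kappa.\tag{6}$$

Suppose that $\kappa\to\infty$ along a sequence of splines. We pass to subsequences freely. Each piece, divided by its maximum on its cell, converges to a nonzero polynomial. The ratios of adjacent maxima converge in $[0,\infty]$. Let $z_1<\dots<z_l$ list the points of $(0,H)$ that are knots or zeros of a limit piece on its cell. Let $e_i$ be the order of vanishing of the limit piece at $z_i$; at a knot, use the side with the smaller maximum. Put $k_i=\lceil e_i/2\rceil\le m-1$. Let $\chi_i$ be one if $z_i$ is a knot and zero otherwise. We obtain contradictory bounds on $\sum k_i$.

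*The first count.* We claim that the index $v$ of the limit pieces drops by at least $2k_i-\chi_i$ at $z_i$. Away from knots, $e_i$ is even and the claim is immediate. At a knot with comparable maxima and $e_i<m$, the order $e_i$ is again even, and (5) applies with $k=1$ after positive rescaling. In every other case the right limit piece is $(t-z_i)^m$, of index $0$, or the left one is $(z_i-t)^m$, of index $m$, and the opposite piece vanishes to order $e_i$. The drop is then at least $e_i$. Summing gives $2\sum k_i-(3m+1)\le m$, so

$$\sum_ik_i\le2m.\tag{7}$$

*A local minorant.* Choose points $0<x_0<z_1<x_1<\dots<z_l<x_l<H$. Fix $i$, omit it from $z,e,k,\chi$, and put $I=[x_{i-1},x_i]$. Let $b\le1$ be the smallest of the maxima of $s$ on the cells meeting $I$, and put $\hat s=s/b$. Let $g$ be the monic polynomial of degree $k$ that minimizes $\gamma=\max_Ig^2/\hat s$. By the alternation theorem, the maximum is attained at $k+1$ points at which $g$ alternates in sign. Thus $g$ has $k$ distinct roots in $I$ and stays bounded.

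We show that $\gamma$ stays bounded. Otherwise $\hat s\to0$ at the alternation points, so these points tend to $z$. They are double zeros of the nonnegative function $F=\hat s-g^2/\gamma$. Thus $F$ has at least $e+2$ zeros near $z$, counted with multiplicity. After a reflection if necessary,

$$F=P+a(t-z)_+^m,$$

where the polynomials $P$ converge to one with a zero of exact order $e$ at $z$, and $a$ converges in $(-\infty,+\infty]$.

If $e<m$, consider a zero of $F^{(e)}$ tending to $z$. It lies to the right of $z$, and the $e$-th derivative of $a(t-z)^m$ there tends to $-\lim P^{(e)}(z)\ne0$. Hence $F^{(e+1)}$ at that zero tends to infinity with a fixed sign. So $F^{(e)}$ has at most one zero near $z$, and it is simple. If $e=m$, then $F^{(m)}$ has a constant nonzero sign on each side of $z$, so $F^{(m-1)}$ has at most two zeros near $z$. Both conclusions contradict Rolle's theorem.

Therefore $|g|=O(\sqrt{\hat s})$ on $I$. Taking limits on the side with the smaller maximum shows that $g\to(t-z)^k$.

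*The second count.* Let $\eta=\max(\|y_{x_{i-1}}\|,\|y_{x_i}\|)$, and let $y^-,y^+$ be the limits of these two polynomials divided by $\eta$. They are not both zero. By (6), $\eta b\ge c$, and so

$$\frac1\eta\int_I|g|\,d|\mu|=O\Big(\frac1{\eta\kappa\sqrt b}\Big)\to0.\tag{8}$$

The functional $Y_{x_i}-Y_{x_{i-1}}$ is integration against $\mu$ over $(x_{i-1},x_i]$. By (8), its normalized limit annihilates the multiples of $(t-z)^k$ in $\mathcal P$. Equivalently, $(t-z)^{m-k+1}$ divides $y^+-y^-$.

If $z$ is a knot, then $y_z(z)=0$ gives $y_{x_i}(z)=\int_{(x_{i-1},x_i]}(t-z)_+^m\,d\mu$. Interpolate $(t-z)_+^m$ at the roots of $g$ by a polynomial of degree less than $k$. The interpolant tends to zero, and the error is $O(|g|)$. By (8), $y^+(z)=0$, and hence also $y^-(z)=0$.

Let $\hat y_i$ be the limit of $y_{x_i}/\|y_{x_i}\|$. We conclude that

$$v(\hat y_i,z+)-v(\hat y_{i-1},z-)\le k-\chi.$$

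If both $y^\pm$ are nonzero, this is (5). If $y^-=0$, divisibility gives $v(\hat y_i,z+)\le k-1$. If $y^+=0$, it gives $v(\hat y_{i-1},z-)\ge m-k+1$. Summing over $i$ yields $-m\le\sum k_i-(3m+1)$, contrary to (7). □

Apply Lemma 6 on each interval $[j,j+H]$ in the domain, and extend the resulting spline $\sigma_j$ by zero to the left and by $s$ to the right. On a nonperiodic domain, put $\sigma_j=s$ for $j<0$ and $\sigma_j=0$ for the other undefined indices. Then the splines $\varphi_j=\sigma_j-\sigma_{j+1}$ sum to $s$ and satisfy (4) with $h=H+1$. This completes the proof of Theorem 3(b).

## 4. Lower bounds for spline decomposition

### 4.1. Conserved quantities and indistinguishable data.

A *rule* is a locally finite set $X\subset\mathbb R^d$ with positive weights $\omega$ such that $\sum_X\omega(x)s(x)=\int s$ for all compactly supported splines. Any $\mathbb Z^d$-invariant weighted set of this kind with total weight one per period is a rule, since the B-splines sum to one. A *local functional* is a finite linear combination of B-spline coefficients. Below, *periodic* means invariant under a full-rank sublattice of $\mathbb Z^d$.

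**Definition 7.** A *channel* for $\mathcal K$ consists of periodic splines $\lambda^0,\lambda^1\in\mathcal K$ on $\mathbb R^d$, a periodic rule $(X,\omega)$, a common period $v\in\mathbb Z^d$ with $v_1>0$, a local functional $T$, and a finite set $F\subset X$, such that

1. $\lambda^0=\lambda^1$ on $X$, but $T(\lambda^0)\ne T(\lambda^1)$;
2. $|T(s(\cdot+v))-T(s)|\le C\sum_{x\in F}|s(x)-\lambda^0(x)|$ for all $s\in\mathcal K$.

The channel is *pinned* if $\lambda^0=0$ on $F$.

Arrivals at the nodes do not distinguish $\lambda^0$ from $\lambda^1$, yet changing $T$ along $v$ costs likelihood. This cost is at least quadratic in a small change. In a pinned channel it is at least linear.

**Theorem 8.** *A channel implies $G_r(\Sigma)\ge cr^{-2}$, and a pinned channel implies $G_r(\Sigma)\ge cr^{-1}$. Both bounds hold under the extended conditions of Theorem 3, with constants depending on the channel.*

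*Proof.* Put $p=1$ in the pinned case and $p=2$ otherwise. Let $\Lambda=P\mathbb Z^d$ be a lattice of common periods. Replacing $v$ by $Pv$ and $F$ by a union of translates, assume that $v\in\Lambda$. Normalize $T$ so that the numbers $t_b=T(\lambda^b)$ differ by one, and write $T_a(s)=T(s(\cdot+a))$. Choose an integer $h$ such that $[-h,h]^d$ contains $F$ and a set of cells whose pieces determine $T$.

*The data.* Let $\ell=\Theta r$, where $\Theta$ is a large integer to be fixed below, and put $\eta=\ell^{-p}$. Until then, constants do not depend on $\Theta$. Choose a $\mathbb Z^d$-invariant rule $(X',\omega')$, disjoint from $X$, with a tensor grid of $(m+1)^d$ nodes inside every cell. Then $\nu=(1-\eta)\omega+\eta\omega'$ is a rule.

Call $a\in\Lambda$ a *start* if $a_1=0$ and $\|a\|_\infty\le\ell$. There are at least $c\ell^{d-1}$ starts. The *chain* of $a$ consists of the points $a+kv$, $0\le k\le\ell$. Let $V$ be a cube of side $O(\ell)$ that contains the $(r+h)$-neighborhoods of all chains, and put $S=\{x\in V:|x_1|\le r+h\}$.

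For $b\in\{0,1\}$, let $u^b=(\lambda^b)^V$. Define $g^b$ on $X\cup X'$ to be zero on $X'\cap S$ and equal to $u^b$ elsewhere. Then $g^0=g^1$ on $S$.

Take $n$ disjoint $\Lambda$-translates of $V^+$, called *blocks*, and assign a bit to each. Let $u$ and $g$ be the sums of the corresponding translates of $u^b$ and $g^b$. We first allow weighted exact arrivals, with weight $\mu(x)=\nu(x)g(x)$ at $x$. Their total weight is $|\mu|\le Cn\ell^d$, and their log-likelihood is

$$f_\mu(s)=\sum_x\mu(x)\ln s(x)-\int s.$$

For compactly supported $s\in\mathcal K$, exactness of $\nu$ gives $f_\mu(s)=\text{const}-D(s)$, where

$$D(s)=\sum_x\nu(x)\,K(g(x),s(x)),\qquad K(a,y)=a\ln(a/y)-a+y.$$

Here $K(0,y)=y$, and $K(a,y)\ge c\min(1,|y-a|)^2$ for bounded $a$. Only the nodes of $X'$ in the copies of $S$ contribute to $D(u)$. Hence

$$D(u)\le Cn\,r\,\ell^{d-1-p}.\tag{9}$$

*The cost of a wrong start.* In a block with bit $b$, put $e_k=T_{a+kv}(s)-t_b$, and suppose that $|e_0|\ge1/2$.

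Assume first that $|e_k|\ge1/4$ for all $k$. For $k\ge\ell/2$, the cells determining $T_{a+kv}$ lie in $V\setminus S$. Since the nodes of $X'$ determine each piece, $|s-g|\ge c$ at one of the nodes in these cells. These nodes contribute at least $c\eta\ell=c\ell^{1-p}$ to $D(s)$.

Otherwise $\sum_k\min(1,|e_{k+1}-e_k|)\ge1/4$. By Definition 7, the nodes $a+kv+F$ contribute at least $c\min(1,|e_{k+1}-e_k|)^p$. By convexity, the total is again at least $c\ell^{1-p}$. In both cases each node is used a bounded number of times over all chains.

Let the *guess* of $s$ in a block be the bit $b$ for which $t_b$ is nearer to $T_a(s)$ at a majority of the starts, with ties resolved in favor of zero. If at least $n/4$ guesses are wrong, then $D(s)\ge cn\ell^{d-p}$. Fix $\Theta$ so large that (9) is at most half of this bound. Then

$$f_\mu(u)-f_\mu(s)\ge c\,r^{-p}|\mu|.\tag{10}$$

*The boundary.* Surround a box containing all blocks by $J$ successive shells of width $2m$, and let $\Delta$ contain all of them. Consider $s\in\mathcal K$ on $\Delta$ with at least $n/4$ wrong guesses. If $\int s>3|\mu|$, its gap exceeds $1/2$ by the argument for (2). Otherwise some shell carries integral at most $3|\mu|/J$. Truncation in this shell by Lemma 4 preserves $s$ on the blocks and decreases $f_\mu$ by at most $C|\mu|/J$. For large $J$, (10) shows that the gap of $s$ is at least $cr^{-p}$.

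*Integer counts and rounding.* Choose a fine partition into regions, the same for all assignments of bits. Put $\lceil M\mu(x)\rceil$ arrivals in the region containing $x$. As $M\to\infty$ and the regions shrink,

$$\exp\Big(\frac{f(Ms)-N\ln M}M\Big)=e^{-\int s}\prod_{\mu(x)>0}\langle s\rangle_x^{\lceil M\mu(x)\rceil/M}\longrightarrow e^{f_\mu(s)}.$$

The convergence is uniform on $\mathcal K$, because it is uniform on bounded sets and $e^{-\int s}$ controls the tails. Also $N/M\to|\mu|$. We can therefore fix $M$ and the partition so that, for all $2^n$ assignments, $\operatorname{gap}(Ms)\ge cr^{-p}$ whenever $s$ has at least $n/4$ wrong guesses.

*Counting.* Fix the random bits of a method. The data within distance $r$ of the cells determining $T_a$, for a start $a$, do not depend on the assignment. The total $N$ takes at most $n+1$ values. Hence the output, divided by $M$, produces at most $(n+1)2^\beta$ different guess vectors. By Hoeffding's inequality, a uniformly random assignment is within Hamming distance $n/4$ of one of them with probability at most $(n+1)2^\beta e^{-n/8}$. For large $n$ this is below $1/2$. Averaging over the random bits shows that some assignment has expected gap at least $cr^{-p}$. □

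### 4.2. B-splines and Bernstein polynomials.

We need some facts about the Euler spline $E=E_m=\sum_j(-1)^jB(\cdot-j)$. It satisfies

$$E(x+1)=-E(x),\qquad E(m-x)=-E(x),\qquad E_{m+1}'=2E_m.$$

By induction from the piecewise linear case, its zeros are exactly the points of $\alpha+\mathbb Z$, where $\alpha\in\{0,\frac12\}$ is the fractional part of $m/2$.

We also use the following observation. If a univariate local functional $L$ vanishes on all $P$-periodic splines, then its coefficients sum to zero in each residue class modulo $P$. Taking partial sums gives a local functional $T$ with

$$L(s)=T(s(\cdot+P))-T(s).\tag{11}$$

**Proposition 9.** *Every admissible cone has a channel.*

*Proof.* Take $\lambda^0=1$ and $\lambda^1=1+E(x_1)$, with unit weights on $(\alpha+\mathbb Z)\times\mathbb Z^{d-1}$. Both splines have nonnegative B-spline coefficients. The functional $L(s)=s(\alpha)-s(\alpha+1)$ vanishes on $1$ and $E$, so (11) holds with $P=2$. Apply $T$ to the restriction of a spline to the first axis.

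It remains to check that $T(E)\ne0$. The spline $\sigma=\sum_jj(-1)^jB(\cdot-j)$ satisfies $\sigma(\cdot+1)=-\sigma-E$ and $\sigma(\cdot+2)=\sigma+2E$. Thus $T(E)=L(\sigma)/2=\sigma(\alpha)$. The Cox–de Boor recursion gives $(m+1)E_{m+1}=(2x-m-1)E-2\sigma$. Since $E_{m+1}(\alpha)\ne0$, we have $\sigma(\alpha)\ne0$. □

This completes Theorem 3(a). The pinned channels rely on a count of sign changes. A *gap* of a discrete set $Z\subset\mathbb R$ is an interval between consecutive points of $Z$.

**Lemma 10.** *Let $Z$ be a translate of $2\mathbb Z$ with $m\ge2$, or let $Z=\{0,1\}+4\mathbb Z$ with $m\ge3$. Let $s\ne0$ be a spline that has an integer period $P$ in common with $Z$. Suppose that on each gap either $s$ vanishes identically or $s''$ changes sign at least twice. Then $s^{(m)}$ is nonzero and alternates in sign from cell to cell.*

The hypothesis holds on any gap at whose ends $s=s'=0$, because $s''$ is then orthogonal to the linear functions on that gap.

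*Proof.* If $s$ vanishes on no gap, then $s''$ has at least $P$ sign changes per period. By Rolle's theorem so does $s^{(m)}$, which proves the claim. Otherwise take a maximal run of $q$ gaps on which $s$ does not vanish identically. The restriction of $s$ to this run is a compactly supported spline, so each differentiation adds a sign change. Its $m$-th derivative has at least $2q+m-2$ sign changes, and its support contains at least $2q+m-1$ cells. But the run has length $2q$ in the first case and at most $2q+1$ in the second. □

**Proposition 11.** *If $d\ge2$ and $m\ge3$, then $\Sigma_U$ has a pinned channel.*

*Proof.* Let $Z=1+2\mathbb Z$ for odd $m$, and $Z=\{0,1\}+4\mathbb Z$ for even $m$. We first construct a nonzero $4$-periodic spline $A$ with nonnegative Bernstein coefficients and with $A=A'=0$ on $Z$. Knot insertion does not increase the number of sign changes in a coefficient sequence [8]. Thus the Bernstein coefficients of a $P$-periodic spline change sign at most $P$ times per period.

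For odd $m$, take $A=1-E/E(1)$. Its derivative is $2$-periodic and odd about every knot, so its Bernstein coefficients do not change sign within a cell. The coefficients of $A$ therefore vary monotonically between $0$ and $2$ on each cell.

For even $m$, the $4$-periodic splines symmetric about $\frac12$ form a three-dimensional space. Choose a nonzero $A$ in it with $A(1)=A'(1)=0$. The derivative of any member of this space is odd about $\frac12$ and $\frac52$, so its Bernstein coefficients change sign at most once between these points. This applies to $A\pm\epsilon E$, and $E'(1)\ne0$. Hence the nonzero coefficients of $A'$ in this interval have one sign to the left of $1$ and the opposite sign to its right. It follows that $A$ or $-A$ has the required properties.

Next we show that no spline $\sigma$ satisfies

$$\sigma(\cdot+4)-\sigma=A,\qquad\sigma=\sigma'=0\text{ on }Z.\tag{12}$$

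Suppose that one does. Define $\tilde\sigma$ by keeping its B-spline coefficients with $-4n\le j<4n$ and requiring $\tilde\sigma(\cdot+8n)=-\tilde\sigma$. Away from the junctions, $\tilde\sigma$ has double zeros on $Z$. At a junction, $\tilde\sigma(\cdot+4n)/n\to A$ coefficientwise. By Lemma 10, $A$ vanishes identically on no gap, so $A''$ changes sign at least twice on every gap. For large $n$, the lemma therefore applies to $\tilde\sigma$. Its $m$-th derivative then has the same nonzero sign on cells $8n$ apart, a contradiction.

Write $A=\sum a_jB(\cdot-j)$. The spline $\sigma_0=\sum(j/4)a_jB(\cdot-j)$ satisfies the first equation in (12). Consider the four functionals $s(z),s'(z)$, $z\in Z\cap[0,4)$. No $4$-periodic spline agrees with $\sigma_0$ on all of them, since the difference would satisfy (12). Some linear combination $L$ of them therefore vanishes on all $4$-periodic splines and has $L(\sigma_0)=1$. The functional $T$ in (11) then satisfies $T(A)=1$. If $s$ has nonnegative Bernstein coefficients, then $s(z)\pm s'(z)/m\ge0$ at each knot. Consequently,

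$$|T(s(\cdot+4))-T(s)|\le C\sum_{z\in Z\cap[0,4)}s(z).$$

Finally, take $\lambda^0=A(x_1)$ and $\lambda^1=A(x_1)(1+E(x_2))$. Give unit weight to the points whose coordinates other than $x_2$ are integers, and for which $x_2\in\alpha+\frac12+\mathbb Z$ if $x_1\in Z$ and $x_2\in\alpha+\mathbb Z$ otherwise. Summing first over $x_2$ shows that this is a rule. The two splines agree at its nodes. Apply $T$ on the line $\{(t,\alpha+\frac12,0,\dots,0)\}$. Restriction to this line preserves nonnegativity of Bernstein coefficients, and $T(\lambda^1-\lambda^0)=E(\alpha+\frac12)\ne0$. This is a pinned channel. □

### 4.3. Weighted-sum-of-squares splines.

A bivariate spline that vanishes on a diagonal line avoiding the mesh vertices has the same polynomial piece on every cell along that line. This supplies the conserved quantity in our last construction.

**Proposition 12.** *If $d\ge2$ and $m\ge2$, then every admissible $\Sigma\supseteq\Sigma_W$ has a pinned channel.*

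*Proof.* It suffices to treat $d=2$. In further variables we extend the splines as constants, use integer nodes, and evaluate $T$ on a coordinate plane.

Put $P=4m+2$ and $\Phi_k(x,y)=\sum_iB(x-i)B(y+k-i)$. The splines with periods $(1,1)$ and $(P,0)$ form the $P$-dimensional space

$$\mathcal V=\Big\{\sum_k\gamma_k\Phi_k:\ \gamma_{k+P}=\gamma_k\Big\}.$$

A weighted set with these periods is a rule if it integrates $\mathcal V$ exactly over one period.

*The rule.* Restriction to a line $y=y_0$ acts on $\gamma$ by cyclic convolution and preserves the integral over a period. The eigenvalues of the convolution are $\sum_j\zeta^jB(y_0-j)$, where $\zeta^P=1$. These are nonzero polynomials in $y_0\in(0,1)$. Choose $y_0\in(\frac12,1)$ so that restriction is an isomorphism from $\mathcal V$ to the $P$-periodic univariate splines.

The nodes $(x_n,y_0)$ with $x_n=\alpha+2n$, $0\le n\le2m$, and weights $\omega_n=2$ are exact on $\mathcal V$, because

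$$2\sum_{n\in\mathbb Z}B(\alpha+2n-j)=1+(-1)^jE(\alpha)=1.$$

Let $\mathcal L$ be the line of slope one through $(x_0,y_0)$. Since $-1<x_0-y_0<0$, it avoids the vertices and crosses exactly the cells $Q_{(a,b)}$ with $a-b\in\{-1,0\}$. Choose finitely many $\tau\in(0,1)$ such that the points $(x_0+\tau,y_0+\tau)$ and their diagonal translates include $2m+1$ interior points of each of these cells. Consider the equations

$$\sum_{n=0}^{2m}\omega_ns(x_n,y_0)+\epsilon\sum_\tau s(x_0+\tau,y_0+\tau)=\int_{\text{period}}s\qquad(s\in\mathcal V).\tag{13}$$

These are $P$ continuously differentiable equations in the $P$ unknowns $\omega_n,x_n$, and they hold at $\epsilon=0$.

If the Jacobian there were singular, a nonzero $P$-periodic univariate spline would have double zeros on $\alpha+2\mathbb Z$. By Lemma 10, the average of its even translates would be nonzero. This average is a combination of $1$ and $E$ with a double zero at $\alpha$, which is impossible because $E(\alpha)=0\ne E'(\alpha)$. The implicit function theorem now solves (13) for a small $\epsilon>0$, with positive weights and slightly moved nodes. Fix this rule and the corresponding line $\mathcal L=\{u=0\}$, where $u=x-y-x_0+y_0$.

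*A spline vanishing at the nodes.* Every polynomial in $u$ of degree at most $m$ has an expansion in the $\Phi_k$. On the cells crossed by $\mathcal L$, only the indices $-m-1\le k\le m$ are active. Call these indices *fixed*. Call the remaining indices of a period, $m+1\le k\le3m$, *free*.

We seek $\delta\in\mathcal V$ that has the fixed coefficients of $u^m$ and vanishes at $(x_n,y_0)$ for $1\le n\le2m$. Only indices in $[1-m,5m]$ are active at these nodes. The system for the free coefficients therefore has the matrix

$$\Phi_{m+l}(x_n,y_0)=\sum_iB(x_n-i)\,B(y_0+m+l-i),\qquad1\le n,l\le2m.$$

This is a product of two B-spline collocation matrices. Every minor of such a matrix is nonnegative, and a minor is positive if its diagonal entries are positive [3]. For the increasing indices $i_n=\max(n,2n-m)$, both $x_n-i_n$ and $y_0+m+n-i_n$ lie in $(0,m+1)$. By the Cauchy–Binet formula, the determinant is positive. Thus $\delta$ exists. It equals $u^m$ on the cells crossed by $\mathcal L$, so it vanishes at every node of the rule.

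*Membership in the cone.* Put $p^0=(2m+2)u^{2\lfloor m/2\rfloor}$ and $p^1=p^0+u^m$. Let $\lambda^0\in\mathcal V$ have the fixed coefficients of $p^0$ and all free coefficients equal to a large constant. Put $\lambda^1=\lambda^0+\delta$.

Up to periods, every cell is some $Q_{(a,b)}$ with $-2m-1\le a-b\le2m$. Its active indices lie in $[-3m-1,3m]$, so each is fixed or congruent to a free index. On this cell, each $\lambda^i$ is therefore $p^i$ plus a nonnegative combination of B-splines. For even $m$, $p^i$ is a square. For odd $m$, it is the square $u^{m-1}$ times an affine function, which is nonnegative on the cell because $|u|\le2m+2$ there. Such an affine function is a nonnegative combination of the four bilinear Bernstein polynomials. Hence all pieces of $\lambda^0$ and $\lambda^1$ belong to $\Sigma_W$. Both splines vanish on $\mathcal L$.

*The conserved quantity.* Let

$$\mathcal A=\sum_{k=0}^m(-1)^k\partial_x^k\partial_y^{m-k}.$$

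We have $(\partial_x+\partial_y)\mathcal A=\partial_y^{m+1}+(-1)^m\partial_x^{m+1}$. Thus $\mathcal Aq$ is constant on $\mathcal L$ for every polynomial piece $q$. Define $T(s)$ to be this constant for the piece of $s$ on $Q_{(0,0)}$. Then $T(\delta)=(-1)^m(m+1)!\ne0$.

Let $v=(1,1)$, and let $F$ consist of the nodes on $\mathcal L$ in the consecutive cells $Q_{(0,0)},Q_{(0,1)},Q_{(1,1)}$. Suppose that a spline $s$ vanishes on $F$. Its three pieces have degree at most $2m$ along $\mathcal L$, so they vanish on the whole line. Their successive differences have the forms $(y-1)^mq_1(x)$ and $(x-1)^mq_2(y)$, and must therefore be zero. It follows that $T(s(\cdot+v))=T(s)$. By linear algebra, $T(s(\cdot+v))-T(s)$ is, for every spline $s$, a fixed linear combination of its values on $F$. This verifies Definition 7. □

Theorem 8 and Propositions 11 and 12 prove Theorem 3(c).

### 4.4. Augmented Lagrangian decomposition.

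The iterates of a Lagrangian method need not be splines. Let $q$ be a piecewise polynomial whose translated pieces belong to $\Sigma$, and define $\operatorname{gap}(q)$ as before. Let $\operatorname{res}(q)$ be the sum, over the faces between adjacent cells, of a fixed norm of the jumps in the normal derivatives of orders $0,\dots,m-1$.

**Corollary 13.** *The lower bounds of Theorem 3 hold for methods that return such a $q$, with the gap replaced by $\operatorname{gap}(q)+C\operatorname{res}(q)/N$.*

*Proof.* Expand each piece in its active B-splines. Let $c_j$ be the largest coefficient of $B_j$ over the cells of its support, and put $s=\sum c_jB_j$. This takes $dm$ further rounds. On each cell $s-q$ is a nonnegative combination of B-splines, so $s\in\mathcal K$ and $s\ge q$.

Two adjacent pieces join smoothly exactly when their common coefficients agree. The differences of these coefficients are therefore bounded by a constant times the jumps. Hence $\int(s-q)\le C\operatorname{res}(q)$, and $f(s)\ge f(q)-C\operatorname{res}(q)$. Now apply Theorem 3 to $s$. □

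Consider Algorithm 1 of [10] with one block per cell, local initialization and tie-breaking, and parameters that depend only on the mesh and $N$. Each parallel solution of its subproblems takes a bounded number of rounds, and each stopping test is one broadcast bit. In the cases of Theorem 3(c), its worst-case error after $r$ such steps, measured as in Corollary 13, is therefore at least $c/r$. In particular, this error has no linear convergence bound that is uniform in the mesh and the data. This is consistent with [11], whose constants depend on the instance.

## 5. Conclusion

We have determined the optimal order of convergence of neighbor-to-neighbor decomposition for the B-spline, Bernstein and WSOS cones on uniform meshes with simple knots, in every degree and every dimension $d\ge2$. The order depends on the cone as well as on the sparsity of the coupling constraints. For WSOS splines of degree at least two it also depends on the dimension, being $r^{-2}$ in one variable and $r^{-1}$ in several. The alternating direction methods suggested in [10] are subject to the same lower bounds whenever they communicate in this way.

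The lower bounds concern optimization error in the worst case, and the examples use fine rounding and large counts. They do not exclude faster convergence on well-conditioned data, or by multilevel methods that send substantial information over long distances. For univariate Bernstein splines of degree at least three, we have only shown that the optimal gap lies between $cr^{-2}$ and $Cr^{-1}$.
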